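# How sensory noise shields Occam's razor from feedback

Claude

*Autonomous unpublished manuscript*

People favor the simpler of two explanations even when told to report the better-fitting one. This persistence has been read as a sign that Occam's razor operates where it is maladaptive. Here we establish a limit on what such experiments can show. We consider $N$ Gaussian observations drawn from one of two disjoint models, and an observer who registers their centroid with Gaussian noise of size $\rho$. As $N$ grows with $\rho\gg1/N$, the Bayesian razor becomes asymptotically optimal under every feedback rule that credits each model for centroids within a fixed distance of it. For best-fit feedback and models with a unique closest pair of points and different logarithmic penalties, this threshold is sharp. Above it, for noise up to the order of the sampling error, observers without a simplicity preference make more errors than the razor by an unbounded factor. We also derive the limiting optimal bias and a sharp lower bound on it for symmetric, light-tailed noise. In three of the four published displays, at the published sample size and a noise level fitted to participants, a simplicity preference is strictly optimal for reporting the best fit.

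## Introduction

Bayesian model selection charges an explanation for the data it could have produced but did not (MacKay, 1992). In large samples this charge separates into geometric terms, through the Fisher Information Approximation (FIA; Balasubramanian, 1997). Piasini et al. (2023) added a term for model boundaries and measured all four terms in human choices. Their participants saw ten dots and judged which of two shapes had generated them.

A second experiment asked whether these preferences could be switched off. The dots were generated as before, but the correct answer was now the shape nearest to their centroid. Neural networks trained on this maximum-likelihood task lost their simplicity preferences, whereas people kept theirs. The authors concluded that the human preference persists when it is suboptimal. That conclusion takes as its benchmark an observer who knows the centroid exactly. Their networks did receive exact coordinates. However, their own fits gave many participants sensory noise comparable to the sampling error of the centroid.

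Sensory noise is known to change what is optimal. Noisy percepts should be drawn toward category centers (Feldman et al., 2009; Huttenlocher et al., 2000), decision criteria should depend on the noise level (Qamar et al., 2013), and verdicts of suboptimality depend on such assumptions (Rahnev & Denison, 2018). In machine learning, Mohapatra et al. (2021) showed that Gaussian smoothing and noise augmentation can displace decision boundaries and favor some classes. To our knowledge, this work neither identifies the displacement with Occam's razor nor bounds how far feedback can oppose it.

Our goal was to obtain such a bound and to find the noise level at which it takes effect. That level is of order $1/N$, far below the sampling error of order $1/\sqrt N$.

## Results

### The maximum-likelihood task formalized for a noisy observer

The models are fixed, disjoint, compact sets $\mathcal M_1,\mathcal M_2\subset\mathbb R^n$, at distance $\delta>0$. Each carries a fixed prior $w_i$ whose support is $\mathcal M_i$. In the experiments, $n=2$ and the priors are Jeffreys priors.

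On each trial, a source $G\in\{1,2\}$ is drawn uniformly and a location $\theta$ is drawn from $w_G$. The centroid $x$ of $N$ dots of variance $\sigma^2$, and its percept $y$, are

$$x=\theta+s\xi,\qquad y=x+\rho\eta,\qquad s=\sigma/\sqrt N,$$

where $\xi,\eta$ are independent standard normal vectors, $\sigma$ is fixed, and $\rho>0$ may depend on $N$. This is the sensory stage of the observer model of Piasini et al. (2023). We write

$$\tau^2=s^2+\rho^2,\qquad \kappa=\frac{\rho\,\delta}{2s\tau}.$$

As $N\to\infty$, we have $\kappa\to\infty$ exactly when $N\rho\to\infty$.

Let $d_i(y)$ be the distance from $y$ to $\mathcal M_i$. Up to a common factor, the evidence for model $i$ is

$$Z_i(y)=\int e^{-|y-\theta|^2/2\tau^2}\,w_i(d\theta)=\exp\left[-\frac{d_i(y)^2}{2\tau^2}-\Omega_i(y)\right].$$

This defines the exact complexity penalty $\Omega_i\ge0$, which the FIA approximates. It follows that

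$$\log\frac{Z_1}{Z_2}=b-\Lambda,\qquad b=\Omega_2-\Omega_1,\qquad \Lambda=\frac{d_1^2-d_2^2}{2\tau^2}.$$

Thus $\Lambda$ is the advantage of $\mathcal M_2$ in fit, and $b$ is the advantage of $\mathcal M_1$ in simplicity.

A *feedback rule* assigns a correct answer $L$ to $x$, and an *observer* assigns a response to $y$. Either may randomize independently. In the *maximum-likelihood task*, $L$ is the model nearest to $x$, with ties going to $\mathcal M_1$. An observer's *task error* $R$ is the probability that its response differs from $L$. Its *source error* $A$ is the probability that its response differs from $G$. We compare three observers:

1. The *literal* observer reports the model nearest to $y$, choosing $\mathcal M_1$ when $\Lambda\le0$.
2. The *razor* chooses $\mathcal M_1$ when $\Lambda\le b$. It minimizes $A$ and ignores the feedback rule.
3. The *optimal* observer minimizes $R$.

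Finally, let $\theta_1\in\mathcal M_1$ and $\theta_2\in\mathcal M_2$ be a closest pair of points, with midpoint $y_0$ and direction $v=(\theta_2-\theta_1)/\delta$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\psi=2\Phi-1$.

### Feedback that rarely contradicts the source can barely penalize the razor

To profit from feedback that departs from the source, an observer must recognize the trials on which it does so. Sensory noise makes rare trials of this kind hard to recognize, whatever the shapes or the dimension.

**Theorem 1.** *Consider any feedback rule. Let $D=\Pr(L\ne G)$, let $p$ be the supremum of $\Pr(L\neq G\mid G,\theta)$ over sources and locations, and set*

$$\gamma=2\,p^{(\tau-s)/(\tau+s)}.$$

*For every $N$ and every observer,*

$$(1-\gamma)(A+D)\le R\le A+D. \tag{1}$$

*The exponent of $p$ in this inequality cannot be increased. It follows from Equation 1 that*

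$$R_{\rm opt}\ge(1-\gamma)\,R_{\rm razor}.$$

*If the feedback names $\mathcal M_i$ whenever $d_i(x)<r_0$, for some fixed $r_0>0$, then $R_{\rm razor}/R_{\rm opt}\to1$ whenever $N\to\infty$ and $N\rho\to\infty$.*

The maximum-likelihood task has $r_0=\delta/2$. The theorem also covers feedback that rewards the more complex model throughout most of the gap between the shapes. Its noise condition is mild. If each dot is seen with independent Gaussian noise of any fixed positive variance, then $\rho$ is of order $N^{-1/2}$ and the condition holds.

### Above a sharp noise threshold, the razor outperforms the literal observer

Theorem 1 leaves open whether the razor is useful or merely harmless. We answer this for models whose penalties differ at order $\log N$. In the FIA, $\Omega_i$ grows as $(k_i/2)\log N$, where $k_i$ is the number of parameters, plus one if the boundary term is active.

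**Theorem 2.** *Consider the maximum-likelihood task as $N\to\infty$, with $\rho=O(N^{-1/2})$. Assume that the closest pair is unique and that, uniformly in a neighborhood of $y_0$,*

$$\Omega_i=\left(\tfrac{k_i}{2}+o(1)\right)\log N,\qquad k=k_2-k_1>0 .$$

*(a) $R_{\rm razor}/R_{\rm opt}\to1$ if and only if $N\rho\to\infty$.*

*(b) Suppose $N\rho\to\infty$. There is a constant $c>0$ such that any observer that, at each percept, chooses the farther model with probability at most $1/2$ satisfies, for large $N$,*

$$\frac{R}{R_{\rm razor}}\ \ge\ c\,\min\left\{e^{\kappa^2/2},\,N^{k/4-o(1)}\right\}\longrightarrow\infty .$$

*If $\kappa^2\ge(k/2)\log N$, then $R_{\rm literal}/R_{\rm razor}=N^{k/4+o(1)}$.*

The dimensionality and boundary displays of Piasini et al. (2023) satisfy these hypotheses with $k=1$ (Methods A.6). In those displays, with fixed noise per dot, reporting the shape that looks nearest produces $N^{1/4+o(1)}$ times as many errors as applying Occam's razor. These errors are scored against the shape that really is nearest.

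### The optimal bias crosses over from zero to its Bayesian value

We next locate the optimal criterion. This requires neither smooth models nor a unique closest pair. Put $b_0=b(y_0)$, which may depend on $N$, and label the models so that $b_0>0$.

We say that the optimal observer *retains the fraction $r$* of the razor if the following holds for all $K,\varepsilon>0$ and all large $N$. On the ball $|y-y_0|\le K\tau^2b_0$, it chooses $\mathcal M_1$ wherever $\Lambda\le(r-\varepsilon)b_0$, and $\mathcal M_2$ wherever $\Lambda\ge(r+\varepsilon)b_0$. The radius of this ball is on the scale of the gap between the literal and Bayesian decision boundaries.

**Theorem 3.** *Consider the maximum-likelihood task as $N\to\infty$ and $\rho\to0$.*

*(a) Suppose $b_0\to B\in(0,\infty)$. Then $r=0$ if $\kappa\to0$, and $r=1$ if $\kappa\to\infty$. If $\kappa$ has a finite positive limit, also written $\kappa$, then $r=\beta/B$, where $\beta\in(0,B)$ is the unique solution of*

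$$e^{B-\beta}\,\psi\!\left(\kappa-\frac{\beta}{2\kappa}\right)=\psi\!\left(\kappa+\frac{\beta}{2\kappa}\right). \tag{2}$$

*(b) Suppose $b_0\to\infty$ and $2\kappa^2/b_0\to c\in[0,\infty]$. Then $r=\min\{1,c\}$.*

Part (a) covers the volume and robustness terms, which stay bounded. Linearizing Equation 2 gives

$$\lim_{B\to0}r=\frac{\kappa\psi(\kappa)}{\kappa\psi(\kappa)+2\phi(\kappa)}. \tag{3}$$

Part (b) covers the dimensionality and boundary terms. If $b_0\sim(k/2)\log N$ and $\rho$ is a fixed multiple of

$$\rho_c=\frac{\sigma^2\sqrt{k\log N}}{\delta N},$$

then $r=\min\{1,(\rho/\rho_c)^2\}$. The optimal bias therefore grows in proportion to the sensory variance until it reaches the Bayesian value, where it saturates.

### Limited resolution forces a simplicity preference for non-Gaussian noise

A simplicity preference remains optimal when the noise is not Gaussian. A bound on the peak of the noise density gives a sharp lower bound on its size.

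**Theorem 4.** *In the maximum-likelihood task, let the percept be $y=x+s^2\zeta$, where the independent noise $\zeta$ has a fixed, even density with all exponential moments finite. Suppose the density of $v\cdot\zeta$ is at most $1/(2w)$. Define $\Lambda$ and $b_0$ using $\tau=s$, and suppose $b_0\to B\in(0,\infty)$. Let $\beta_w\in(0,B)$ solve*

$$\sinh\frac{B-\beta_w}{2}=\frac{\sinh(B/2)}{\cosh(\delta w/2)}. \tag{4}$$

*For all $K,\varepsilon>0$ and all large $N$, the optimal observer chooses $\mathcal M_1$ wherever $|y-y_0|\le Ks^2$ and $\Lambda\le\beta_w-\varepsilon$. If $v\cdot\zeta$ is uniform on $[-w,w]$, it retains exactly the fraction $\beta_w/B$.*

### A simplicity preference is optimal at the published parameters

The experiments used $N=10$, where Theorem 1 is numerically weak. We therefore treat directly the three displays built from points and segments:

| Display | Simpler model $\mathcal M_1$ | More complex model $\mathcal M_2$ |
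|---|---|---|
| Dimensionality | $\{(0,0)\}$ | $[-\frac12,\frac12]\times\{1\}$ |
| Boundary | $[-\frac12,\frac12]\times\{0\}$ | $\{0\}\times[1,2]$ |
| Volume | $[-\frac12,\frac12]\times\{0\}$ | $[-\frac32,\frac32]\times\{1\}$ |

We set $\rho=s$. The fitted values clustered around this level among participants with appreciable sensory noise (Piasini et al., 2023, section B.7.2).

**Theorem 5.** *Take $N=10$, $\sigma=1$, $\rho=1/\sqrt{10}$ and uniform priors. In each of these displays, the optimal observer for the maximum-likelihood task strictly prefers the simpler model at the equidistant percept $(0,\frac12)$. In the boundary and volume displays, it does so at $(0,\frac12+t)$ for all $0\le t\le0.08$.*

For comparison, the razor switches at $t\approx0.18$ and $t\approx0.16$ in those two displays. At $t=0.08$, the best answer to "which shape is nearer?" is the shape that appears to be $0.58$ away, although the other appears to be $0.42$ away.

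### Mirrored stimuli remove the optimal bias

The obstacle comes from drawing stimuli from the models, so it can be removed by changing the stimuli. Let $x^*$ be the reflection of $x$ that exchanges $\theta_1$ and $\theta_2$.

**Proposition 6.** *Draw $x$ from any distribution on points that satisfy $v\cdot(x-y_0)<0$, $d_1(x)<d_2(x)$ and $d_2(x^*)<d_1(x^*)$. Present $x$ or $x^*$ as the centroid, with equal probability. For Gaussian sensory noise of every size $\rho>0$, the optimal boundary for the maximum-likelihood task is $v\cdot(y-y_0)=0$.*

Along the segment from $\theta_1$ to $\theta_2$, the optimal bias in this design is exactly zero. The experimenter need not know a participant's noise level.

## Discussion

Changing instructions and feedback while holding the stimuli fixed is a natural way to test whether a bias is inherent. Theorem 1 bounds how much such a manipulation can penalize Occam's razor, and Theorem 2 shows that the maximum-likelihood task can strongly reward it. The contrast between people and networks in this task therefore does not by itself show that people failed to adapt. Optimal observers with and without sensory noise differ in the same direction.

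These findings are compatible with the claim of Piasini et al. (2023) that people integrate over latent causes. Those authors showed that adding noise to a best-fit rule does not consistently produce simplicity biases. That rule is our literal observer. They also suggested informally that uncertainty about the nearest location leads participants to integrate. Our results show why integrating is the right response to such uncertainty.

The predicted magnitudes are plausible for three displays. With $\rho=s$ and $\delta=1$, we have $\kappa\approx1.12$, and Equation 3 gives $r\approx0.66$. The published ratios of sensitivity in the maximum-likelihood task to sensitivity in the generative task are 0.49 for dimensionality, 0.79 for boundary and 0.83 for volume. This comparison is only indicative, because Equation 3 is asymptotic and omits curvature effects that matter at $N=10$. For robustness, Equation 3 gives 0.34 against an observed 1.03, and we have no counterpart of Theorem 5 for that display.

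Two further limits apply. First, the optimal observer knows the stimulus distribution, and we have not shown that participants learned it. Second, some participants had fitted noise near zero, and our account would not justify a bias in them.

The account can be tested. Networks trained to optimality on maximum-likelihood labels should acquire simplicity preferences when their inputs are jittered at the level of Theorem 5. In people, a simplicity preference that survived the design of Proposition 6 would be direct evidence of a maladaptive bias.

## Appendix A: Methods

### A.1 Preliminaries

Set $\lambda=\rho^2/\tau^2$ and $\omega=s\sqrt\lambda$, so that $\kappa=\delta\sqrt\lambda/(2s)$. Gaussian conditioning, as in Feldman et al. (2009), shows that given $(G,\theta,y)$,

$$x=y+\lambda(\theta-y)+\omega\chi, \tag{A1}$$

with $\chi$ standard normal. The joint density of $(y,G=i)$ is proportional to $Z_i(y)$. Hence the optimal observer chooses $\mathcal M_1$ where $S>0$ and $\mathcal M_2$ where $S<0$, with

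$$S=Z_1u_1+Z_2u_2,\qquad u_i(y)=2\Pr(L=1\mid y,G=i)-1. \tag{A2}$$

Write $\Delta=\tau^2\Lambda=(d_1^2-d_2^2)/2$.

**Lemma.** *(a) As $\tau\to0$ and $y\to y_0$, the law of $\theta$ given $(y,G=i)$ concentrates at $\theta_i$, and $\tau^2\nabla\log Z_i(y)\to\theta_i-y_0$. Also, $\tau^2\Omega_i(y_0)\to0$.*

*(b) The function $\Delta$ is Lipschitz. As $x,y\to y_0$,*
$$\Delta(x)-\Delta(y)=\delta\,v\cdot(x-y)+o(|x-y|).$$

*Proof.* Since $d_1+d_2\ge\delta$, we have $d_1(y_0+tv)=\delta/2+t$ and $d_2(y_0+tv)=\delta/2-t$ for $|t|\le\delta/2$. The point $\theta_1$ is the only point of $\mathcal M_1$ within $\delta/2$ of $y_0$, because any other would lie at distance less than $\delta$ from $\theta_2$. The same holds with the indices exchanged.

(a) Fix an open neighborhood of $\theta_i$. By compactness, for all small $h>0$, the points of $\mathcal M_i$ outside it are at least $\delta/2+4h$ from $y_0$. If $|y-y_0|\le h$, they are at least $\delta/2+3h$ from $y$. The points within $h$ of $\theta_i$ have positive prior mass and are at most $\delta/2+2h$ from $y$. The posterior mass outside the neighborhood therefore tends to zero.

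The gradient limit follows from $\tau^2\nabla\log Z_i=\mathbb E[\theta\mid y,G=i]-y$. Restricting the integral for $Z_i(y_0)$ to the points within $h$ of $\theta_i$, and then letting $h\to0$, gives $\tau^2\Omega_i(y_0)\to0$.

(b) The difference $d_i(x)^2-d_i(y)^2$ lies between the values of $(x-y)\cdot(x+y-2q)$ at a nearest point $q\in\mathcal M_i$ to $x$ and at a nearest point to $y$. The terms in $x+y$ cancel in $\Delta$. The nearest points are bounded, and they tend to $\theta_i$ as $x,y\to y_0$. ∎

### A.2 Proof of Theorem 1

We use Gaussian hypercontractivity (Nelson, 1973) in its two-function form. If $X,Y$ are jointly normal standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1$, then for nonnegative $F,H$,

$$\mathbb E[F(X)H(Y)]\le\|F\|_{1+\varrho}\,\|H\|_{1+\varrho}.$$

Its consequence for rare events is known as small-set expansion (O'Donnell, 2014, chapters 9–11).

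**The inequality.** Let $J$ be the probability that the response and the feedback both differ from $G$. Because there are only two answers,

$$R=A+D-2J.$$

This proves the upper bound in Equation 1.

For the lower bound, condition on $(G,\theta)$, and denote the conditional versions of $A,D,J$ by $a,d,j$. The vectors $(x-\theta)/s$ and $(y-\theta)/\tau$ have correlation $\varrho=s/\tau$. Let $F$ and $H$ be the probabilities, given these respective vectors, that the feedback and the response differ from $G$. Both functions take values in $[0,1]$. With $\alpha=1/(1+\varrho)\in(\frac12,1)$,

$$j\le(ad)^\alpha=d^{2\alpha-1}a^\alpha d^{1-\alpha}\le p^{2\alpha-1}(a+d).$$

Since $2\alpha-1=(\tau-s)/(\tau+s)$, averaging gives $2J\le\gamma(A+D)$, as required.

The razor minimizes $A$. Hence, for $\gamma\le1$,

$$R_{\rm opt}\ge(1-\gamma)(A_{\rm razor}+D)\ge(1-\gamma)R_{\rm razor}.$$

For $\gamma>1$ the conclusion is trivial.

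**The limit.** Under the condition on $r_0$, the event $L\ne G$ requires $|\xi|\ge r_0/s$. Since $\mathbb Ee^{|\xi|^2/4}=2^{n/2}$, we have $p\le2^{n/2}e^{-r_0^2/4s^2}$. Also, $(\tau-s)/(\tau+s)=\rho^2/(\tau+s)^2\ge\lambda/4$. Therefore

$$\gamma\le2p^{\lambda/4}\le2^{1+n/8}\exp\left[-\frac{r_0^2\kappa^2}{4\delta^2}\right]\to0 .$$

**Sharpness.** Take two single-point models and the literal observer. Fix $\varrho$ and let $t=\delta/(2\tau)\to\infty$. Let the feedback be $L=1$ exactly when $v\cdot(x-\theta_1)\le st$. Then $A=p=\Phi(-t)$ and $D\le p$.

Moreover, $2J$ is at least the probability that two standard normal variables with correlation $\varrho$ both exceed $t$. Integrating their density over $[t,t+1]^2$ gives

$$2J\ge e^{-t^2/(1+\varrho)-O(t)}=p^{2\alpha+o(1)}.$$

Thus $1-R/(A+D)\ge p^{2\alpha-1+o(1)}$. ∎

### A.3 Proof of Theorem 2

Write $A_0$ and $A_*$ for the source errors of the literal observer and the razor. The constants $c,C>0$ do not depend on $N$ and may change between lines. Note that $\tau\asymp s\asymp N^{-1/2}$.

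**Comparing $D$ with $A_0$.** These are the error probabilities of the same nearest-model rule, applied to Gaussians centered at $\theta$ with variances $s^2$ and $\tau^2$. An error requires a displacement of at least $\delta/2$. At such displacements, the ratio of the two densities is at most $(\tau/s)^n\exp[-\delta^2(s^{-2}-\tau^{-2})/8]$. Hence

$$D\le Ce^{-\kappa^2/2}A_0. \tag{A3}$$

**Localization.** Up to a common factor,

$$A_*=\int\min(Z_1,Z_2)\,dy,\qquad A_0=\int_{\Lambda>0}Z_1\,dy+\int_{\Lambda\le0}Z_2\,dy.$$

The integrands are at most $\exp[-\max(d_1,d_2)^2/2\tau^2]$. Because the closest pair is unique, $\max(d_1,d_2)$ attains its minimum $\delta/2$ only at $y_0$. The complement of any fixed neighborhood of $y_0$ therefore contributes at most $Ce^{-(\delta^2/8+c)/\tau^2}$.

By the hypothesis on $\Omega_i$, the ball of radius $\tau^2$ around $y_0$ contributes at least $N^{-C}e^{-\delta^2/8\tau^2}$ to both errors. We may thus restrict both to any fixed neighborhood, at the cost of a factor $1+o(1)$.

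**Integration across the gap.** Fix $\varepsilon\in(0,\frac14)$ and put $m=\delta/(2\tau^2)$. Take the neighborhood

$$\mathcal U=\{y_0+tv+z:\ |t|\le h,\ z\perp v,\ |z|\le h\}.$$

By the Lemma, for small $h$ and large $N$ the following hold on $\mathcal U$:

1. As $t$ increases, $\log Z_1$ decreases and $\log Z_2$ increases, at rates in $[(1-\varepsilon)m,(1+\varepsilon)m]$.
2. The function $\Lambda-2mt$ is $2\varepsilon m$-Lipschitz.

On each line of constant $z$, the function $\Lambda$ therefore has exactly one zero $t_0$, and $|t_0|<h/2$. Let $V=Z_1(t_0)$. By hypothesis, $Z_2(t_0)=VN^{-k/2+o(1)}$, uniformly over lines. Consequently,

$$\int_{t_0}^hZ_1\,dt\asymp V/m,\qquad \int_{-h}^{t_0}Z_2\,dt=o(V/m). \tag{A4}$$

The two evidences cross at a point $t_1=t_0+O(m^{-1}\log N)$. By property 1, their common value there is $VN^{-k/4+O(\varepsilon)+o(1)}$. The integral of $\min(Z_1,Z_2)$ along the line is comparable to this value divided by $m$. Integrating over $z$, and using that $\varepsilon$ is arbitrary, gives

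$$A_*=N^{-k/4+o(1)}A_0. \tag{A5}$$

**Part (b).** An observer of the stated kind chooses $\mathcal M_2$ with probability at least $1/2$ wherever $\Lambda>0$. By Equation A4, its source error is at least $cA_0$. Theorem 1 then gives $R\ge cA_0$ for large $N$. On the other hand,

$$R_{\rm razor}\le A_*+D\le\left(N^{-k/4+o(1)}+Ce^{-\kappa^2/2}\right)A_0 .$$

This proves the lower bound. For the matching upper bound, combine Equation A5 with $R_{\rm literal}\le A_0+D\le CA_0$ and $R_{\rm razor}\ge(1-\gamma)A_*$.

**Part (a).** Sufficiency follows from Theorem 1. For necessity, pass to a subsequence on which $N\rho$ is bounded. Then $\lambda$ and $\omega$ are both $O(\tau^2)$. Equation A1 and the Lipschitz property of $\Delta$ give $|\Lambda(x)-\Lambda(y)|\le C(1+|\chi|)$ for $y\in\mathcal U$. So, for a large constant $K$, we have $\Pr(L=2\mid y)\ge3/4$ on the strip

$$\{y\in\mathcal U:\ K\le\Lambda(y)\le K+1\}.$$

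The razor chooses $\mathcal M_1$ throughout this strip for large $N$, because $b\to\infty$ uniformly. On each line, the strip has length at least $c/m$ and lies within $C/m$ of $t_0$, where $Z_1\ge cV$. By Equation A4, its probability is at least $cA_0$.

Reversing the razor's response on the strip thus lowers the task error by at least $cA_0/2$. Since $R_{\rm razor}\le CA_0$, the ratio $R_{\rm opt}/R_{\rm razor}$ stays bounded away from one along the subsequence. ∎

### A.4 Proof of Theorem 3

By passing to subsequences, it suffices to consider percepts with $|y-y_0|=O(\tau^2b_0)$ and $\Lambda(y)/b_0\to a\ne r$, and to show that $S(y)$ eventually has the sign of $r-a$. We may also assume that $\lambda$ converges and that $\kappa$ converges in $[0,\infty]$. The Lemma gives $y\to y_0$ and

$$S/Z_2=e^{(1-a+o(1))b_0}\,u_1+u_2. \tag{A6}$$

Suppose first that $\lambda\to0$. Then $x\to y_0$ in probability, given $(y,G)$. Substituting Equation A1 into part (b) of the Lemma, and using $\delta\omega=2\kappa s^2$, we obtain

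$$\frac{\Delta(x)}{\delta\omega}=\frac{\Lambda(y)}{2\kappa(1-\lambda)}\mp\kappa\,(1+o_P(1))+v\cdot\chi+o_P(1). \tag{A7}$$

The upper sign applies when $G=1$, and $o_P(1)$ denotes a term that vanishes in probability. Recall that $L=1$ exactly when $\Delta(x)\le0$. There are three cases.

**Both $\kappa$ and $b_0$ have finite positive limits.** With $\ell=aB$, Equations A6 and A7 give

$$S/Z_2\to e^{B-\ell}\,\psi\!\left(\kappa-\frac{\ell}{2\kappa}\right)-\psi\!\left(\kappa+\frac{\ell}{2\kappa}\right).$$

The limit is strictly decreasing for $\ell\le2\kappa^2$ and negative for $\ell\ge2\kappa^2$. It is positive at $0$ and negative at $B$. It therefore changes sign exactly once, at the solution $\beta\in(0,B)$ of Equation 2.

**$\kappa$ is bounded and $b_0/\kappa\to\infty$.** Here the claimed value is $r=0$, so $a\ne0$. The first term of Equation A7 dominates. Both $u_i$ tend to $-\operatorname{sign}a$, as required.

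**$\kappa\to\infty$.** Let $c=\lim2\kappa^2/b_0$, which is infinite in part (a). Equation A7 shows that $u_1\to1$ if $a<c$, that $u_1\to-1$ if $a>c$, and that $u_2\to-1$ if $a>0$.

If $a<\min\{1,c\}$, the first term of Equation A6 eventually exceeds one, so $S>0$. If $a>\min\{1,c\}$, then $u_2\to-1$. In addition, either $u_1\to-1$ or the exponential is eventually below a constant less than one. Hence $S<0$.

Finally, suppose $\lambda\to\lambda_0>0$. Then $\kappa\to\infty$ and $c=\infty$, because $\tau^2b_0\to0$. By Equation A1, $x\to y_0\mp\lambda_0\delta v/2$ in probability, and this point is strictly nearer to the source model. So $u_1\to1$ and $u_2\to-1$, and Equation A6 gives $r=1$. ∎

### A.5 Proof of Theorem 4

Let $f(x)=1$ when $L=1$ and $f(x)=-1$ otherwise. The centroid has density proportional to $Z_1+Z_2$. The optimal response is therefore given by the sign of

$$\mathbb E\left[\big((Z_1+Z_2)f\big)(y-s^2\zeta)\right].$$

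By compactness, it suffices to consider $y=y_0+s^2z$ with $z$ convergent. Let $\ell=\lim\Lambda(y)$ and $U=-\delta\,v\cdot\zeta$. Divide the expectation by $2\sqrt{Z_1(y_0)Z_2(y_0)}$. By the Lemma, the result tends to

$$T(\ell)=-\mathbb E\left[\operatorname{sign}(\ell+U)\cosh\frac{B-\ell-U}{2}\right].$$

Dominated convergence applies because $Z_i(y_0+s^2z)\le Z_i(y_0)e^{C|z|}$ for all $z$, where $C$ is the largest distance from $y_0$ to a point of either model.

Put $q=(B-\ell)/2$. Since $U$ is symmetric, $T(\ell)=\mathbb E\,g(|U|)$, where

$$g(u)=\begin{cases}-\operatorname{sign}(\ell)\cosh q\,\cosh(u/2),&u<|\ell|,\\ \sinh q\,\sinh(u/2),&u>|\ell|.\end{cases}$$

This shows that $T>0$ for $\ell\le0$ and $T<0$ for $\ell\ge B$.

Let $W=\delta w$, so that $|U|$ has a density $\nu\le1/W$. Suppose $0<\ell<\min\{B,W\}$. Then $g\le g(W)$ on $[0,W]$ and $g\ge g(W)$ beyond it. As in the bathtub principle (Lieb & Loss, 2001),

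$$\int_0^\infty\big(g-g(W)\big)\left(\nu-W^{-1}\mathbf 1_{[0,W]}\right)du\ge0,$$

because the integrand is nonnegative. Hence

$$T(\ell)\ge\frac1W\int_0^Wg\,du=\frac2W\left[\sinh\frac{B-\ell}2\,\cosh\frac W2-\sinh\frac B2\right],$$

with equality for uniform noise.

The bracket is decreasing in $\ell$ and vanishes at $\beta_w$. It is negative at $\ell=B$, and also at $\ell=W$ by the addition formula for $\sinh$. So $\beta_w<\min\{B,W\}$, and $T>0$ for all $\ell<\beta_w$.

For uniform noise, $T<0$ also holds for $\ell\ge W$, since then $g<0$ on $[0,W)$. Thus $T<0$ for all $\ell>\beta_w$ in that case. ∎

### A.6 The published displays and proof of Theorem 5

**Hypotheses of Theorem 2.** Near $(0,\frac12)$, the penalties satisfy:

- $e^{-\Omega}=1$ for the point;
- $e^{-\Omega}=\int_{-1/2}^{1/2}e^{-(z-y_1)^2/2\tau^2}dz\asymp\tau$ for a horizontal unit segment;
- $e^{-\Omega}=\int_0^1e^{-(z^2+2z(1-y_2))/2\tau^2}dz\asymp\tau^2$ for the vertical segment.

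The dimensionality and boundary displays therefore have $k=1$. In both, the only closest pair is $(0,0)$ and $(0,1)$.

**Set-up for Theorem 5.** We have $\tau^2=1/5$, $\lambda=1/2$, $\omega^2=1/20$ and $\kappa=1/(4\omega)=\sqrt5/2$. At $y=(0,\frac12+t)$, we have $\Lambda=5t$. We divide both evidences by $e^{-d_2^2/2\tau^2}$, which preserves the sign of $S$. We use the value

$$I=\int_{-1/2}^{1/2}e^{-5z^2/2}\,dz=\sqrt{2\pi/5}\;\psi(\kappa)\in(0.825,\,0.826),$$

together with $\sqrt{2\pi/5}<1.122$ and the tabulated bounds

$$\psi(0.939)>0.652,\quad\psi(1.006)>0.685,\quad\psi(1.28)<0.8,\quad\psi(1.3)<0.807.$$

Suppose $L=1$ whenever $x_2<\frac12-q(x_1)$, for some function $q\ge0$. Integrating over $x_2$ in Equation A1 gives

$$u_1\ge\mathbb E\,\psi\!\left(\kappa(1-2t)-\frac{q(x_1)}\omega\right),\qquad u_2\ge-\mathbb E\,\psi\!\left(\kappa(1+2t)+\frac{q(x_1)}\omega\right). \tag{A8}$$

The second bound applies when $\mathcal M_2$ is horizontal. In each expectation $x_1=z/2+\omega\chi_1$, where $z$ is the horizontal coordinate of $\theta$. On a horizontal segment, the posterior of $z$ is a centered normal law of variance $1/5$, truncated to that segment.

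**Dimensionality.** Take $t=0$, so that $Z_1=1$ and $Z_2=I$. Since $d_2(x)\ge|1-x_2|$, we may use $q=x_1^2/2$.

For $u_1$, the argument of $\psi$ is $\kappa(1-\chi_1^2/10)$. It has mean $0.9\kappa>1.006$ and variance $0.025$. Because $|\psi''|<1/2$, Taylor's theorem gives $u_1>0.685-0.025/4>0.67$.

For $u_2$, we have $\mathbb Ez^2\le1/12$, so $\mathbb Ex_1^2\le1/48+1/20$. The argument of $\psi$ is positive, with mean below $1.28$. Concavity of $\psi$ on $[0,\infty)$ gives $u_2>-0.8$. Hence

$$S>0.67-0.826\times0.8>0.$$

**Boundary.** If $x_2<\frac12$, the origin is nearer to $x$ than any point of $\mathcal M_2$, so we may use $q=0$. For $0\le t\le0.08$, we have $Z_1=Ie^{-5t}>0.552$ and $u_1\ge\psi(0.84\kappa)>0.652$. Also,

$$Z_2\le\int_0^\infty e^{-5(z^2+0.84z)/2}\,dz=e^{0.441}\sqrt{2\pi/5}\;\Phi(-0.84\kappa)<0.31 .$$

Using $u_2\ge-1$ gives $S>0.552\times0.652-0.31>0$.

**Volume.** Since $|x_1|-\frac12\le x_1^2/2$, we have $d_1(x)^2\le x_2^2+x_1^4/4$. We may therefore use $q=x_1^4/8$.

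Symmetric truncation reduces the even moments of $z$, so $\mathbb Ex_1^4\le3(1/20+1/20)^2=0.03$ under either source. The function $\psi$ is $0.8$-Lipschitz. The term in $q$ thus changes each bound in Equation A8 by at most $0.8\times0.03/(8\omega)<0.014$.

For $0\le t\le0.08$, it follows that $u_1>0.638$ and $u_2>-0.821$. Moreover, $Z_1>0.552$ and $Z_2\le\frac13\sqrt{2\pi/5}<0.374$. Hence

$$S>0.552\times0.638-0.374\times0.821>0.\qquad∎$$

### A.7 Proof of Proposition 6

The correct answer is $1$ for $x$ and $2$ for $x^*$. So $\Pr(L=1\mid y)-\Pr(L=2\mid y)$ is a positive multiple of

$$\mathbb E\left[e^{-|y-x|^2/2\rho^2}-e^{-|y-x^*|^2/2\rho^2}\right].$$

For every admissible $x$, the integrand has the sign of $-v\cdot(y-y_0)$. The expectation therefore has that sign as well. ∎
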